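# The Typical Behavior of Bandit Algorithms Without Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the strong law of large numbers for the regret of Thompson sampling needs no probabilistic model of the rewards. It holds, with the Lai–Robbins constant, on every fixed array of bounded or slowly growing rewards whose averages over the windows $[t,t+t^a)$ converge to distinct limits. Here $a<1/3$ suffices for any number of arms. For two arms $a<1/2$ suffices, and the exponent $1/2$ is sharp. If the averages converge at a logarithmic rate and the window variances converge, then the iid central limit theorem holds as well. Thus seasonality, long-range dependence and correlation across arms enter the limit laws only through marginal means and variances. UCB, which has the same limit laws when rewards are iid, behaves differently. For Markov rewards we obtain its strong law, whose constant solves an equation involving ladder epochs. Arbitrarily weak autocorrelation can make its sample means inconsistent, and strong autocorrelation can inflate its regret by an arbitrarily large factor.

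## 1. Introduction

The best understood algorithms for the multi-armed bandit (MAB) problem are Thompson sampling (TS) (Thompson 1933) and the upper confidence bound (UCB) strategy (Lai and Robbins 1985, Auer et al. 2002). Fan and Glynn (2022) studied the versions designed for Gaussian rewards with variance $\sigma^2$. They showed that, for iid rewards, the regret of both obeys the same strong law of large numbers (SLLN) and central limit theorem (CLT):

$$
\frac{R(T)}{\log T}\xrightarrow{\text{a.s.}}\sum_{k\ne k^*}\frac{2\sigma^2}{\Delta_k},
\qquad
\frac{R(T)-\sum_{k\ne k^*}\frac{2\sigma^2}{\Delta_k}\log T}{\sqrt{\log T}}\Rightarrow N\Big(0,\sum_{k\ne k^*}\frac{8\sigma^2\sigma_k^2}{\Delta_k^2}\Big). \tag{1}
$$

Here $\Delta_k$ and $\sigma_k^2$ are the gap and the reward variance of arm $k$. These laws survive mis-specification of the reward distribution, whereas guarantees on expected regret do not (Fan and Glynn 2021).

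However, independence is often the most doubtful assumption in applications. Demand has weekly cycles, shocks persist, and one shock may affect every arm. Fan and Glynn (2022) note that their arguments can be adapted to dependent rewards, but they index rewards by the number of plays. The first $n$ rewards of an arm are then the same for every algorithm. When rewards evolve in *calendar time*, the algorithm chooses which terms of the sequence it sees, and it chooses on the basis of earlier terms. Even the consistency of its sample means is then in question.

In this paper, we determine what becomes of (1) in calendar time. For TS, both laws hold on individual reward sequences, provided that averages over short windows stabilize. The randomness in the CLT comes entirely from the algorithm. The underlying fact is that TS sees time averages: the average of any sufficiently regular sequence over the plays of an arm converges to its average over all periods. This resembles the PASTA property of Poisson arrivals (Wolff 1982). Here, though, the sampling rate vanishes and responds to the sequence being sampled. For UCB, already the SLLN in (1) fails. So the agreement between the two algorithms depends on independence.

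Several further findings are as follows.

- For two arms, the critical window length is $\sqrt t$, up to factors $t^{o(1)}$. With longer windows, TS can have linear regret.
- The variance in the CLT involves the marginal reward variances, even when the long-run variances are infinite. After TS, ordinary confidence intervals for the gaps remain valid with no correction for dependence.
- UCB collects rewards from a sub-optimal arm in runs that end at ladder epochs of a random walk. This produces a permanent bias, for which we give an exact equation. Its regret constant can grow quadratically with the correlation time.

As in Fan and Glynn (2022), the results concern typical behavior, and we make no claim about expected regret. Our theorems for TS assume distinct arm means, and we do not determine the critical window length for three or more arms.

Turning to related work, limit laws for arm counts have been developed by Cowan and Katehakis (2020), Han et al. (2024), Chen and Lu (2025), Han (2026) and Wang (2026), and in the preprint *Limit laws* (2027). None of these treats dependence in calendar time. For iid rewards, Boone (2023) showed that the sub-optimal plays of TS are eventually isolated, while those of index policies come in clusters. That distinction is invisible in (1), but it is the source of the first-order difference found here.

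For dependent rewards in calendar time, Tekin and Liu (2012), Grünewälder and Khaleghi (2019) and Zadorozhnyi et al. (2019) design special algorithms and bound their expected regret up to constants. The last of these observes that spacing out the plays weakens the effect of dependence. Qin and Russo (2022) show that a version of TS which models observed nonstationary factors is robust, while the corresponding version of UCB is not. Importance-weighted algorithms have logarithmic regret in some adversarial environments (Zimmert and Seldin 2021), without the sharp constant. We study TS and UCB unmodified, with no information about the dependence.

Section 1.1 sets up the model. Section 2 proves the SLLN (Theorem 1) and the CLT (Theorem 2) for TS, and the sharpness of the window length (Theorem 3). Section 3 proves the SLLN for UCB (Theorem 4). Section 4 applies the results to stochastic reward models. Technical lemmas are in the appendix.

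### 1.1. Model and Preliminaries

An environment is an array of real numbers $x_k(t)$, for $k\in[K]$ and $t\ge1$, fixed before play begins. At time $t$, the algorithm selects an arm $A(t)$ and observes only $x_{A(t)}(t)$. Let $I_k(t)=\mathbb I(A(t)=k)$ and $N_k(T)=\sum_{t\le T}I_k(t)$. For a fixed $a\in(0,1)$, the window averages of a sequence $f$ are

$$
\langle f\rangle_t=\frac1{\lceil t^a\rceil}\sum_{s=t}^{t+\lceil t^a\rceil-1}f(s).
$$

**Assumption 1.** There are distinct numbers $\mu_1,\dots,\mu_K$ such that $\langle x_k\rangle_t\to\mu_k$. Also, $x_k(t)=O(\sqrt{\log t})$ and $\sup_t\langle x_k^4\rangle_t<\infty$.

**Assumption 2.** For each $k$, $\langle x_k\rangle_t-\mu_k=o(1/\sqrt{\log t})$ and $\langle (x_k-\mu_k)^2\rangle_t\to\sigma_k^2$.

For bounded rewards, the second sentence of Assumption 1 is automatic. Assumption 2 is used only for the CLT.

Let $k^*$ be the arm with the largest mean $\mu^*$, and let $\Delta_k=\mu^*-\mu_k$. The pseudo-regret and the realized regret are

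$$
R(T)=\sum_{k\ne k^*}\Delta_kN_k(T),\qquad \widetilde R(T)=\sum_{t\le T}\big(x_{k^*}(t)-x_{A(t)}(t)\big).
$$

For large $T$, arm $k^*$ is also the best arm in hindsight.

We call a fixed sequence $f$ *admissible* if $f(t)=O(\log t)$, $\sup_t\langle f^2\rangle_t<\infty$, and $\langle f\rangle_t$ has a limit $\langle f\rangle_\infty$. Finally, divide time into blocks $[t_i,t_{i+1})$, where $t_1=1$ and $t_{i+1}=t_i+\lceil t_i^a\rceil$. We write $\bar f(s)$ for the average of $f$ over the block containing $s$.

## 2. Analysis of Thompson Sampling

We analyze TS designed for iid Gaussian rewards with variance $\sigma^2$, with $N(0,\sigma^2)$ priors. Let

$$
n_k(t)=1+N_k(t-1),\qquad \widehat\mu_k(t)=\frac1{n_k(t)}\sum_{s<t}I_k(s)x_k(s),\qquad \theta_k(t)=\widehat\mu_k(t)+\frac{\sigma Z_k(t)}{\sqrt{n_k(t)}},
$$

where the $Z_k(t)$ are independent $N(0,1)$ variables. TS plays $A(t)=\arg\max_k\theta_k(t)$. Let $\mathcal F_t$ be the history through time $t$, and let $p_k(t)=\mathbb P(A(t)=k\mid\mathcal F_{t-1})$. In Theorems 1 and 2, we require

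$$
a<1/2\ \text{ if }K=2,\qquad a<1/3\ \text{ if }K\ge3. \tag{2}
$$

In the proofs we rescale so that $\sigma=1$. By (2), we can fix exponents with

$$
a<a'<\gamma/2<b<b'<1-\gamma/2,\qquad\text{and }\gamma<b\text{ if }K\ge3. \tag{3}
$$

Specifically, take $b=1/2$ if $K=2$ and $b=2/3$ otherwise, and take $\gamma$ slightly larger than $2a$.

We will first show that some arm $J$, the *leader*, receives nearly all plays. For another arm $k$, write $n=n_k$, $p=p_k$, $I=I_k$ and $\overline\Phi=1-\Phi$, and define

$$
g(t)=\widehat\mu_J(t)-\widehat\mu_k(t),\quad z(t)=\sqrt{n(t)}\,g(t),\quad q(t)=\overline\Phi(z(t)),\quad q^\circ(t)=\sqrt{n(t)}\,t^{-b}. \tag{4}
$$

Let $r(t)$ be the probability, given $\mathcal F_{t-1}$, that $\theta_j(t)>\theta_J(t)$ for some $j\notin\{k,J\}$.

The quantity $q$ approximates $p$, and it changes on a time scale of roughly $\sqrt n/q$. We call a time $t$ *quiet* if $q(t)\le q^\circ(t)$. At quiet times the sampling rate is nearly constant across a window, so the samples are nearly unbiased. At other times they may be badly biased. The main task is to show that only finitely many times are not quiet.

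In Sections 2.1 and 2.2, estimates hold almost surely for all sufficiently large times. The constant $C$ may depend on the sample path, $\eta>0$ is a small constant, and both may change from line to line. Martingale bounds are applied with $J$ fixed, and are then used on the event that $J$ is the leader.

### 2.1. Strong Law of Large Numbers

**Theorem 1.** *Suppose that Assumption 1 holds with $a$ as in (2). Using TS, almost surely, for each sub-optimal arm $k$,*

$$
\frac{N_k(T)}{\log T}\to\frac{2\sigma^2}{\Delta_k^2}. \tag{5}
$$

*Moreover, for every arm $k$ and every admissible sequence $f$, almost surely,*

$$
\frac1{N_k(T)}\sum_{t\le T}I_k(t)f(t)\to\langle f\rangle_\infty. \tag{6}
$$

*Therefore, both $R(T)/\log T$ and $\widetilde R(T)/\log T$ converge almost surely to $\sum_{k\ne k^*}2\sigma^2/\Delta_k$.*

*Proof of Theorem 1.* Let $J$ be the leader given by Lemma 1 below. It misses only $O(T^\gamma)$ periods, so (6) holds for $J$.

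Fix $k\ne J$. By Lemmas 2 and 4, $n(t)\to\infty$ and all large times are quiet. Applying Lemma 3(b) with $u$ large and $v\to\infty$ gives (6) for $k$. In particular, $g(t)\to\mu_J-\mu_k$. Since $q^\circ(t)\to0$, we have $g(t)>0$ at large quiet times. The means are distinct, so $J=k^*$ and $z(t)^2\sim n(t)\Delta_k^2$.

By (10), $p\le3q+t^{-2}$. By the conditional Borel–Cantelli lemma, arm $k$ is therefore played only finitely often at times when $q(t)\le1/(t\log^2t)$. Let $s_T^+$ be its last play up to time $T$, so that $n(s_T^+)=N_k(T)$. We obtain the first of the bounds

$$
z(s_T^+)^2\le2\log T+C\log\log T,\qquad z(s_T^-)^2\ge2\log T-C\log\log T, \tag{7}
$$

and with it the upper bound in (5).

We now choose $s_T^-$. By the upper bound and Lemma 8, $\sum_{t\le T}p(t)=O(\log T)$. By (9), there is thus a time $s_T^-\in[T/2,T]$ at which $r\le1/4$ and $p\le C(\log T)/T$. By (10), $q\le C(\log T)/T$ at that time. This gives the second bound in (7), and hence the lower bound in (5).

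The claim for $R$ follows from (5). For $\widetilde R$, apply (6) to $f=x_{k^*}-x_k$. ∎

**Lemma 1.** *Almost surely, there is an arm $J$ such that $\widehat\mu_J(t)\to\mu_J$ and $N_k(t)=O(t^\gamma)$ for all $k\ne J$.*

*Proof of Lemma 1.* A play of arm $j$ at time $s$ changes one coordinate of the Gaussian posterior. The Kullback–Leibler divergence of the new posterior from the old one is at most

$$
\frac{1+(x_j(s)-\widehat\mu_j(s))^2}{n_j(s)}\le\frac{C\log(s+1)}{n_j(s)}.
$$

This bounds the squared Hellinger distance, and hence also $(\sqrt{p_k(s+1)}-\sqrt{p_k(s)})^2$ for every $k$. Moreover, $\sum_{s\le t}1/n_{A(s)}(s)\le K(1+\log t)$. With $P_k(t)=\sum_{s\le t}p_k(s)$, the Cauchy–Schwarz inequality gives

$$
\sum_{s<t}|p_k(s+1)-p_k(s)|\le C\sqrt{P_k(t)}\,\log t.
$$

By Lemma 7 and $2a'<\gamma$,

$$
\Big|\sum_{s\le t}p_k(s)\big(x_k(s)-\bar x_k(s)\big)\Big|\le Ct^{a'}\big(1+\sqrt{P_k(t)}\log t\big)=o\big(P_k(t)+t^\gamma\big).
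$$

Since $\bar x_k(s)\to\mu_k$, Lemma 8(a) now yields

$$
\sum_{s\le t}I_k(s)\big(x_k(s)-\mu_k\big)=o\big(N_k(t)+t^\gamma\big). \tag{8}
$$

Eventually $|Z_k(s)|\le\log s$. So $\theta_k(s)=\mu_k+o(1)$ as $t\to\infty$, uniformly over those $s\in(t,2t]$ with $N_k(s-1)\ge t^\gamma$.

Among the arms with $N_k(t)\ge t^\gamma$ infinitely often, let $J$ have the largest mean. Take a large $t$ with $N_J(t)\ge t^\gamma$. Arms better than $J$ have fewer than $(2t)^\gamma$ plays by time $2t$. An arm worse than $J$ can be played at $s\in(t,2t]$ only if $N_k(s-1)<t^\gamma$. So each arm other than $J$ receives at most $2t^\gamma$ plays in $(t,2t]$, and $N_J(2t)\ge(2t)^\gamma$. Iterating gives $N_k(t)=O(t^\gamma)$ for $k\ne J$. Then (8) gives $\widehat\mu_J(t)\to\mu_J$. ∎

**Lemma 2.** *For $k\ne J$, we have $n(t)\to\infty$, and*

$$
\sum_{s\le t}r(s)=O(t^\gamma),\qquad r\equiv0\ \text{ if }K=2, \tag{9}
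$$

$$
|p(t)-q(t)|\le\big(t^{-\eta}+r(t)\big)q(t)+t^{-2}, \tag{10}
$$

$$
|z(t+1)-z(t)|\le C\sqrt{\log t}\times\begin{cases}n(t)^{-1/2},& I(t)=1,\\ t^{\gamma/2-1},& I(t)=0.\end{cases} \tag{11}
$$

*Proof of Lemma 2.* Since $r\le\sum_{j\ne J}p_j$, (9) follows from Lemmas 1 and 8.

Given $\mathcal F_{t-1}$ and $Z_J(t)$, the event $\{\theta_k>\theta_J\}$ has probability $\overline\Phi(z+Z_J\sqrt{n/n_J})$. We have $n/n_J=O(t^{\gamma-1})$. So when $|Z_J|\le\log t$, Lemma 9 shows that this probability is within $t^{-\eta}q+2t^{-4}$ of $q$. Also, $\mathbb P(|Z_J|>\log t)\le t^{-4}$.

The event $\{\theta_k>\theta_J\}$ is necessary for arm $k$ to be played. It is sufficient when no third arm beats $J$, and these two events are conditionally independent given $Z_J$. This proves (10).

If $n$ were bounded, then $q$ would be bounded away from zero. By (9) and (10) we would have $\sum_tp(t)=\infty$, contradicting Lemma 8.

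Finally, a play of arm $k$ changes $\widehat\mu_k$ by $O(\sqrt{\log t}/n)$, a play of $J$ changes $\widehat\mu_J$ by $O(\sqrt{\log t}/t)$, and $g=O(\sqrt{\log t})$. This gives (11). ∎

**Lemma 3.** *Let $k\ne J$. The following hold as $u\to\infty$, uniformly over intervals $[u,v)$ of quiet times. Write $M=n(v)-n(u)$.*

*(a) If $f(t)=O(\log^2t)$, then*

$$
\Big|\sum_{s=u}^{v-1}p(s)\big(f(s)-\bar f(s)\big)\Big|\le Cu^{-\eta}\sqrt{n(v)}+C\sum_{s=u}^{v-1}s^{-\eta}\big(p(s)+I(s)\big). \tag{12}
$$

*(b) If $f$ is admissible, then with $\omega(v)=\min\{n(v),\sqrt{n(v)\log v}\}$,*

$$
\sum_{s=u}^{v-1}I(s)\big(f(s)-\langle f\rangle_\infty\big)=o\big(M+\omega(v)\big). \tag{13}
$$

*Proof of Lemma 3.* Let $w=\min\{q,q^\circ\}$. By (10),

$$
w\le2(p+rq^\circ+s^{-2})\ \text{ at all times},\qquad |p-w|\le s^{-\eta}w+rq^\circ+s^{-2}\ \text{ at quiet times}. \tag{14}
$$

By (3) and (9), $\sum_{s=u}^{v-1}r(s)q^\circ(s)\log^2s\le Cu^{-\eta}\sqrt{n(v)}$.

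Next we bound the increments of $w$, changing first $z$ and then $q^\circ$. If $I(s)=1$, then (11) and Lemma 9 bound the first change by

$$
C(\log s)^{3/2}n^{-1/2}q^\circ+s^{-4}\le C(\log s)^{3/2}s^{-b},
$$

and the second change is at most $Cs^{-b}$. If $I(s)=0$, the first change is at most $C(\log s)^{3/2}s^{\gamma/2-1}w(s)+2s^{-4}$, and $q^\circ$ changes by a factor $1+O(1/s)$. In both cases, by (3),

$$
s^{a'}|w(s+1)-w(s)|\le s^{-\eta}\big(I(s)+w(s)\big)+s^{-2}. \tag{15}
$$

Also, $s^{a'}w(s)\le s^{-\eta}\sqrt{n(s)}$. Lemma 7 and the first part of (14) now give (12) with $w$ in place of $p$ on the left side. This holds on *every* interval $[u,v)$, quiet or not. On quiet intervals, the second part of (14) then gives (a).

For (b), we may assume that $\langle f\rangle_\infty=0$. Let $y(s)=f(s)\mathbb I(s\text{ is quiet})$, which is predictable. At quiet times, $p\le3w+s^{-2}$. Apply the bound just proved for $w$ to the sequence $f^2$, whose block averages are bounded. Together with (14) and Lemma 8, it gives

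$$
\sum_{s<v}p(s)y(s)^2\le C+3\sum_{s<v}w(s)f(s)^2\le Cn(v).
$$

Let $P=\sum_{s=u}^{v-1}p(s)$. By the two parts of Lemma 8, both $|M-P|$ and $|\sum_{s=u}^{v-1}(I-p)f|$ are at most

$$
CP/\log v+C\min\{n(v)^{0.51},\log^4v\}.
$$

The minimum is $o(\omega(v))$, as one sees by treating $n(v)\le\log^8v$ and $n(v)>\log^8v$ separately. In particular, $P\le2M+o(\omega(v))$. Finally, (a) and $\bar f(s)\to0$ give $\sum_{s=u}^{v-1}pf=o(P+M+\sqrt{n(v)})$. Combining these bounds proves (13). ∎

The next lemma is the central step. The estimated gap is less than twice the true gap whenever $z$ has just climbed well into the quiet region. To fall back out, $z$ needs an estimated gap of at least twice the true gap. Unbiased sampling cannot lead from the first situation to the second.

**Lemma 4.** *For $k\ne J$, all sufficiently large times are quiet.*

*Proof of Lemma 4.* Let $\delta=\mu_J-\mu_k\ne0$; its sign is not yet known. Call a time $s$ *dormant* if $q(s)\le\sqrt{n(s)}\,s^{-b'}$. Dormant times are quiet.

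Suppose that $u<v\le2u$ and that $(u,v)$ contains no dormant time. Let $M=n(v)-n(u)$. For $s\in(u,v)$, (10) gives

$$
p(s)/\sqrt{n(s)}\ge(2u)^{-b'}\big(\tfrac12-r(s)\big)-s^{-2}.
$$

We have $\sum_{s<v}r(s)\le Cu^{b'}$ by (3) and (9), and $\sum_{s=u}^{v-1}I(s)/\sqrt{n(s)}\le CM/\sqrt{n(v)}$. So Lemma 8(b), with $y=n^{-1/2}$, yields

$$
v-u\le Cu^{b'}\Big(\frac M{\sqrt{n(v)}}+\log^4u\Big). \tag{16}
$$

The right side is $O(u^{b'+\gamma/2})=o(u)$. Hence $(u,2u)$ contains a dormant time for every large $u$.

Let $D=ng$. A play of arm $k$ changes $D$ by $\widehat\mu_J(s)-x_k(s)$. Any other play changes $D$ by $O(n\sqrt{\log s}/s)$. By (16) and $b'+\gamma/2<1$, the latter changes add up to $o(M+\sqrt{n(v)})$. Therefore, if $[u,v)$ is quiet and $(u,v)$ contains no dormant time, Lemma 3(b) gives

$$
D(v)-D(u)=\delta M+o\big(M+\sqrt{n(v)\log v}\big). \tag{17}
$$

For $\beta\in\{b,b'\}$, define $\zeta_\beta(s)$ by $\overline\Phi(\zeta_\beta(s))=\sqrt{n(s)}\,s^{-\beta}$. Quiet means $z\ge\zeta_b$, and dormant means $z\ge\zeta_{b'}$. Since $\gamma<2b$,

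$$
\zeta_\beta(s)^2=2\beta\log s-\log n(s)+o(\log s)\asymp\log s. \tag{18}
$$

By (11), (18) and $n\to\infty$, the one-step changes of $z$, $\zeta_b$ and $\zeta_{b'}$ are all $o(\sqrt{\log s})$.

Suppose that infinitely many times are not quiet. Then there are infinitely many maximal quiet intervals $[u,v')$ that contain a dormant time. Let $v$ be the first and $u'$ the last dormant time in such an interval. Then $u<v\le2u$ and $u'<v'\le2u'$. We examine the three parts of the interval in turn.

*From $u$ to $v$.* Here $z(u)\sim\zeta_b(u)$ and $z(v)\sim\zeta_{b'}(v)$. Put $\kappa=z(u)/z(v)$ and $\varrho=\sqrt{n(u)/n(v)}$, and pass to a subsequence along which they converge to $\kappa_0$ and $\varrho_0$. If $\varrho_0>0$, then (18) gives $\kappa_0<1$. So in all cases $1-\kappa_0\varrho_0>0$. Dividing (17) by $D(v)\asymp\sqrt{n(v)\log v}$ gives

$$
1-\kappa\varrho+o(1)=(\delta+o(1))\,\frac{1-\varrho^2}{g(v)}.
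$$

Since $g(v)>0$, this forces $\delta>0$. Moreover,

$$
\lim g(v)=\delta\,\frac{1-\varrho_0^2}{1-\kappa_0\varrho_0}<2\delta.
$$

Indeed, the fraction equals $1$ if $\varrho_0=0$, equals $0$ if $\varrho_0=1$, and is less than $1+\varrho_0$ otherwise.

*From $v$ to $u'$.* By Lemma 3(b),

$$
n(u')\big(\widehat\mu_k(u')-\mu_k\big)=n(v)\big(\widehat\mu_k(v)-\mu_k\big)+o(n(u')).
$$

So $g(u')$ is within $o(1)$ of a convex combination of $g(v)$ and $\delta$. Thus $\limsup g(u')<2\delta$.

*From $u'$ to $v'$.* With $M=n(v')-n(u')$, concavity of the square root gives

$$
z(u')\sqrt{n(v')}\le D(u')+Mg(u')/2.
$$

Comparing this with (17), applied to $[u',v')$, we get $z(v')\ge z(u')-o(\sqrt{\log v'})$. On the other hand, $u'$ is dormant and $v'$ is not quiet, so $z(u')-z(v')\ge\zeta_{b'}(u')-\zeta_b(v')$. By (18) and $n(v')\ge n(u')$, this is at least a positive multiple of $\sqrt{\log v'}$. This is a contradiction. ∎

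### 2.2. Central Limit Theorem

We now turn to fluctuations. The rewards are still fixed, so the only randomness is in the draws $Z_k(t)$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $a$ as in (2). Let $G_k$, $k\ne k^*$, be independent $N(0,1)$ variables. Using TS, jointly over all sub-optimal arms $k$,*

$$
\frac{N_k(T)-\frac{2\sigma^2}{\Delta_k^2}\log T}{\sqrt{\log T}}\Rightarrow\frac{\sqrt8\,\sigma\sigma_k}{\Delta_k^2}G_k, \tag{19}
$$

$$
\sqrt{N_k(T)}\,\big(\widehat\mu_{k^*}(T)-\widehat\mu_k(T)-\Delta_k\big)\Rightarrow-\sigma_kG_k. \tag{20}
$$

*Therefore, $R(T)$ satisfies the CLT in (1).*

By (6), the sample variance of arm $k$ converges to $\sigma_k^2$. So when $\sigma_k>0$, the usual iid confidence interval for $\Delta_k$ is asymptotically exact.

*Proof of Theorem 2.* Let $\xi_k=x_k-\mu_k$ and

$$
W_k(t)=\sum_{s<t}\big(I_k(s)-p_k(s)\big)\xi_k(s).
$$

By Theorem 1 and Lemma 8, $\sum_{s\le t}p_k(s)\sim2\Delta_k^{-2}\log t$. So $\sum_ss^{-\eta}(p_k(s)+I_k(s))<\infty$. Letting $v\to\infty$ and then $u\to\infty$ in (12), we find that $\sum_{s<t}p_k(f-\bar f)=o(\sqrt{\log t})$ for $f=\xi_k,\xi_k^2,\xi_k^4$. Summation by parts gives $\sum_{s<t}p_k(s)/\sqrt{\log(s+1)}=O(\sqrt{\log t})$. So Assumptions 1 and 2 imply that, almost surely,

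$$
\sum_{s<t}p_k\xi_k=o(\sqrt{\log t}),\qquad
\frac1{\log t}\sum_{s<t}p_k\xi_k^2\to\frac{2\sigma_k^2}{\Delta_k^2},\qquad
\sum_{s<t}p_k\xi_k^4=O(\log t). \tag{21}
$$

By Lemma 4, (5) and (10), eventually $p_k(s)\le s^{-1/3}$. Hence $\sum_sp_kp_l|\xi_k\xi_l|<\infty$ for all sub-optimal $k$ and $l$. The predictable covariance matrix of $(W_k(T)/\sqrt{\log T})_{k\ne k^*}$ therefore converges to $\operatorname{diag}(2\sigma_k^2/\Delta_k^2)$. The last part of (21) gives the conditional Lyapunov condition. By the martingale CLT (Hall and Heyde 1980, Corollary 3.1), jointly in $k$,

$$
W_k(T)/\sqrt{\log T}\Rightarrow\sqrt2\,\sigma_kG_k/\Delta_k.
$$

The optimal arm misses only $O(\log t)$ periods, so $\widehat\mu_{k^*}(t)-\mu^*=o(1/\sqrt{\log t})$ by Assumption 2. With (21), this gives

$$
g(t)=\Delta_k-W_k(t)/n_k(t)+o(1/\sqrt{\log t}), \tag{22}
$$

which proves (20).

The times in (7) satisfy $\log s_T^\pm/\log T\to1$. For $s_T^+$, this follows from (5) and $N_k(s_T^+)=N_k(T)$. By (21), the predictable variation of $W_k$ over $[T^{1-\epsilon},T]$ is at most $(2\epsilon\sigma_k^2/\Delta_k^2+o(1))\log T$. Stop the martingale before this variation exceeds $\epsilon(1+2\sigma_k^2/\Delta_k^2)\log T$, apply Doob's inequality, and let $\epsilon\downarrow0$. This gives $W_k(s_T^\pm)=W_k(T)+o_{\mathbb P}(\sqrt{\log T})$. By (22),

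$$
z(s_T^\pm)^2=\Delta_k^2\,n_k(s_T^\pm)-2\Delta_kW_k(T)+o_{\mathbb P}(\sqrt{\log T}).
$$

Since $n_k(s_T^+)=N_k(T)$ and $n_k(s_T^-)\le N_k(T)+1$, the two bounds in (7) yield

$$
\Delta_k^2N_k(T)=2\log T+2\Delta_kW_k(T)+o_{\mathbb P}(\sqrt{\log T}).
$$

This proves (19). ∎

### 2.3. Sharpness of the Window Length

A fluctuation lasting much longer than $\sqrt t$ periods can move the leader's sample mean by many posterior standard deviations. The leader can then dictate when the other arm is sampled.

**Theorem 3.** *For every $a\in(1/2,1)$, there is a bounded two-armed environment satisfying Assumptions 1 and 2 in which, using TS, both $R(T)/T$ and $\widetilde R(T)/T$ converge to $1/4$ with positive probability.*

*Proof of Theorem 3.* Choose

$$
\tfrac12<\alpha<a,\qquad 2-2\alpha<\gamma_1<\gamma_2<\gamma_3<\gamma_4<1,\qquad0<\nu<\min\{1-\alpha,1-\gamma_4\}.
$$

Put $\psi_i=\gamma_i/(\gamma_i-\nu)$, so that $\psi_1>\psi_2>\psi_3>\psi_4>1$. Divide time into cycles, where a cycle starting at $t$ has four quarters of length $\lceil t^\alpha\rceil$. Let

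$$
x_1(t)=\begin{cases}1&\text{in second quarters},\\ t^{-\nu}&\text{otherwise},\end{cases}
\qquad
x_2(t)=(1-\nu)\psi_2t^{-\nu}+\begin{cases}1&\text{in first halves},\\-1&\text{in second halves}.\end{cases}
$$

Both assumptions hold, with $\mu_1=1/4$ and $\mu_2=0$.

Fix a deterministic schedule that has $N_1(t)\sim t^{\gamma_3}$ and never plays arm 1 in a second quarter. For some $s_0$, it satisfies $s^{\gamma_1}\le N_1(s)\le s^{\gamma_4}$ for all $s\ge s_0$. Call a history before time $t$ *good* if it satisfies these bounds for $s_0\le s<t$ and has no play of arm 1 in a second quarter.

Uniformly over good histories, $\widehat\mu_2(t)\sim\psi_2t^{-\nu}$. This is because the oscillating term and the missed periods contribute $O(t^\alpha+t^{\gamma_4})=o(t^{1-\nu})$ to the reward sum. For arm 1,

$$
\sum_{s\le t}I_1(s)s^{-\nu}=N_1(t)t^{-\nu}+\sum_{s<t}N_1(s)\big(s^{-\nu}-(s+1)^{-\nu}\big).
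$$

So, again uniformly over good histories:

- (i) If $N_1(t-1)\le t^{\gamma_1}$, then $\widehat\mu_1(t)\ge(\psi_1-o(1))t^{-\nu}$.
- (ii) If $N_1(t-1)\ge t^{\gamma_4}-1$, then $\widehat\mu_1(t)\le(\psi_4+o(1))t^{-\nu}$.

Let $t_0$ be the start of a sufficiently late cycle. With positive probability, TS follows the schedule before $t_0$, and $|Z_k(t)|\le\log t$ for both arms and all $t\ge t_0$. We show by induction that on this event the history stays good. The constants below do not depend on $t_0$.

Let $g=\widehat\mu_2-\widehat\mu_1$. Then $g(t_0)>0$, because $\widehat\mu_1(t_0)\sim\psi_3t_0^{-\nu}$. While the history is good, $\theta_2-\theta_1$ is within $e(t)=Ct^{-\gamma_1/2}\log t$ of $g(t)$. Note that $e(t)=o(t^{\alpha-1})$ and $t^{\alpha-1}=o(t^{-\nu})$.

Suppose that the history before $t$ is good, and let $t_0\le s<t$. A play of arm 1 at $s$ requires $g(s)\le e(s)$. It therefore raises $g$ by at least $(\psi_2-1-o(1))s^{-\nu-\gamma_4}\ge1/s$. A play of arm 2 requires $g(s)\ge-e(s)$. It changes $g$ by $(\pm1+o(1))/s$, with the plus sign in first halves.

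If arm 2 has been played since $t_0$, its last play came after $t/2$, and $g$ has only risen since. Otherwise, $g(t)\ge g(t_0)$. In both cases, $g(t)\ge-Ce(t)$. By (i), it follows that $N_1(t-1)>t^{\gamma_1}$. By (ii), arm 1 is not played at $t$ if that would make $N_1(t)>t^{\gamma_4}$. Finally, if $t$ is in a second quarter, then $g$ has risen by at least $1/(2t)$ in each period of the current cycle. So $g(t)\ge t^{\alpha-1}/4-Ce(t)>e(t)$, and arm 2 is played.

This completes the induction. Thus $N_1(T)\le T^{\gamma_4}$ and the collected rewards sum to $o(T)$, which proves the theorem. ∎

## 3. Analysis of UCB

In this section, $n_k(t)=N_k(t-1)$ and $\widehat\mu_k(t)$ is the ordinary sample mean. After playing each arm once, UCB plays an arm that maximizes

$$
U_k(t)=\widehat\mu_k(t)+\beta_k(t),\qquad\beta_k(t)=\sigma\sqrt{2\log t/n_k(t)},
$$

with ties broken by a fixed rule.

No deterministic algorithm can satisfy Theorem 1. To see this, suppose that $N_2(T)=o(T^a)$ when $x_1\equiv1/2$ and $x_2\equiv0$. Change $x_2(t)$ to $1$ at all times when arm 2 is not played. The actions are unchanged, Assumption 1 holds with $\mu_2=1$, and the regret is linear.

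That example is tailored to the algorithm. We now show that UCB departs from (1) in ordinary stationary environments too. We write $X_k(t)$ for random rewards.

**Assumption 3.** The processes $X_1,\dots,X_K$ are independent stationary Markov chains on $[0,1]$. The stationary law $\pi_k$ has a bounded density and mean $\mu_k$, and the largest mean is unique. For some $c_0>0$, the transition kernels satisfy $c_0\pi_k\le Q_k(x,\cdot)\le c_0^{-1}\pi_k$ for all $x$.

Define the ladder epoch and ladder height

$$
\tau_k(m)=\inf\Big\{j\ge1:\sum_{i=1}^j\big(m-X_k(i)\big)>0\Big\},\qquad H_k(m)=\sum_{i=1}^{\tau_k(m)}\big(m-X_k(i)\big).
$$

For a sub-optimal arm $k$, let

$$
h_k(g)=\mathbb E\,H_k\big(\mu^*-\tfrac g2\big)-\frac g2\,\mathbb E\,\tau_k\big(\mu^*-\tfrac g2\big),\qquad0<g<2\Delta_k. \tag{23}
$$

By Lemma 10, $h_k$ is continuous, positive near $0$ and negative near $2\Delta_k$. So its zero set $\mathcal G_k$ is a nonempty compact subset of $(0,2\Delta_k)$.

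### 3.1. Strong Law of Large Numbers

**Theorem 4.** *Suppose that Assumption 3 holds. Using UCB, for each sub-optimal arm $k$, the apparent gap $\widehat\Delta_k(T)=\mu^*-\widehat\mu_k(T)$ satisfies, almost surely,*

$$
\operatorname{dist}\big(\widehat\Delta_k(T),\mathcal G_k\big)\to0,\qquad\frac{N_k(T)\,\widehat\Delta_k(T)^2}{\log T}\to2\sigma^2. \tag{24}
$$

*In particular, if $\mathcal G_k=\{g_k\}$, then $N_k(T)/\log T\to2\sigma^2/g_k^2$ almost surely.*

*Proof of Theorem 4.* We begin with some facts in which all constants are nonrandom. They are also used in Lemmas 5 and 6 below.

*Index dynamics.* For large $t$, we have $n_k(t)\ge c\log t$ for every $k$. Otherwise, for small $c$, some bonus would exceed $2$ throughout $[t/2,t]$. Every arm played in that interval would then have a bonus above $1$, which allows only $O(\log t)$ plays. Hence all bonuses are bounded. An index falls only when its arm is played, and then by at most $C/n_k$. The index of an idle arm rises by at most $C/(t\log t)$ per period.

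Suppose that arm $k$ is played at times $s,\dots,s+j-1$. Put $n=n_k(s)$, $\beta=\beta_k(s)$, $m=\widehat\mu_k(s)+\beta/2$ and $S_j=\sum_{i=0}^{j-1}(m-X_k(s+i))$. A direct calculation gives

$$
U_k(s+j)-U_k(s)=-\frac{S_j+\frac\beta2\big(\sqrt{n+j}-\sqrt n\big)^2}{n+j}+\varepsilon,\qquad0\le\varepsilon\le\frac{Cj}{s\log s}. \tag{25}
$$

*Visits.* Fix a sub-optimal arm $k$, and divide its plays after the first into *visits*. A visit that starts at time $s$ has length $\ell$, the smallest $j\ge1$ such that $S_j>0$ or $A(s+j)\ne k$. The next visit starts at the next play of arm $k$. Let $s_i,n_i,\beta_i,m_i,\ell_i$ refer to the $i$-th visit, and let $g_i=\mu^*-\widehat\mu_k(s_i)$. Then $n_{i+1}=n_i+\ell_i$, and

$$
g_{i+1}-g_i=\frac{Y_i}{n_{i+1}},\qquad Y_i=S_{\ell_i}-\frac{\beta_i\ell_i}2,\qquad S_{\ell_i}\le m_i\le C_0. \tag{26}
$$

Let $\mathcal H_i$ be generated by the entire paths of the other arms and by $X_k$ up to its last play before $s_i$. Then $s_i,n_i,\beta_i,m_i$ are $\mathcal H_i$-measurable. Given $\mathcal H_i$, the law of $(X_k(s_i+j))_{j\ge0}$ has a density between $c_0$ and $1/c_0$ with respect to the stationary law. It is also within $(1-c_0)^{d_i}$ of that law in total variation, where $d_i$ is the time since the last play.

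Let $\tau_i$ be the first $j$ with $S_j>0$, so that $\ell_i\le\tau_i$, and let $\lambda_i=(\log s_i)^{1/8}$. Each $S_j$ has a bounded conditional density. So with conditional probability at least $1-C/\lambda_i$, we have $|S_j|\ge\lambda_i^{-2}$ for all $j\le\lambda_i$. On this event, (25) and $c\lambda_i^8\le n_i\le s_i$ show that, for large $i$, arm $k$ keeps the highest index as long as $S_j<0$ and $j\le\lambda_i$. Thus

$$
\mathbb P\big(\ell_i\wedge\lambda_i=\tau_i\wedge\lambda_i,\ \ |S_j|\ge\lambda_i^{-2}\text{ for all }j\le\lambda_i\ \big|\ \mathcal H_i\big)\ge1-C/\lambda_i. \tag{27}
$$

Since $n_i\ge i$, any martingale differences with bounded conditional variances have a convergent sum after division by $n_i$. By Lemma 10, $\ell_l$ and $Y_l$ have bounded conditional second moments on $\{m_l\ge\mu_k+\epsilon\}$, for each $\epsilon>0$. The sum of $\ell_l^2/n_l^2$ over such $l$ is then almost surely finite. Consequently, as $i\to\infty$, uniformly over ranges $i\le l<j$ on which $m_l\ge\mu_k+\epsilon$,

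$$
g_j-g_i=\sum_{l=i}^{j-1}\frac{\mathbb E[Y_l\mid\mathcal H_l]}{n_l}+o(1),\qquad\log\frac{n_j}{n_i}\le C\sum_{l=i}^{j-1}\frac1{n_l}+o(1). \tag{28}
$$

*The start of a visit.* From now on, constants may depend on the sample path. By Lemma 6, the sub-optimal arms receive $O(\log t)$ plays, and $\liminf_i\beta_i>0$. So $U_{k^*}(t)\to\mu^*$, with increments of size $O(1/t)$. We claim that

$$
0\le U_k(s_i)-U_{k^*}(s_i)\le C/s_i. \tag{29}
$$

Let $t$ be the last play of $k^*$ before $s_i$. At time $t+1$, the largest index exceeds $U_{k^*}$ by at most $C/t$. The interval $(t,s_i)$ consists of complete visits to sub-optimal arms, of total length $O(\log t)$. A visit of length $\ell$ raises the largest index by at most $C\ell/(t\log t)$. Indeed, either $S_\ell>0$ and (25) applies, or the largest index at the end belongs to an arm that was idle. This proves (29). It follows that

$$
\beta_i=g_i+o(1),\qquad m_i=\mu^*-g_i/2+o(1),\qquad\liminf_ig_i>0.
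$$

By (26), $g_{i+1}-g_i\le C_0/n_i-c\,\ell_i/n_{i+1}$. Since $g_i$ is bounded and $\sum_i\ell_i/n_{i+1}=\infty$, we must have $\sum_i1/n_i=\infty$.

*Staying below $2\Delta_k$.* By Lemma 10(c) and (27), we can choose $\epsilon\in(0,\Delta_k/2)$ and $j_0$ such that

$$
\tfrac12\Delta_k\,\mathbb E[\ell_i\wedge j_0\mid\mathcal H_i]\ge C_0+1
$$

for all large $i$ with $g_i\ge2\Delta_k-\epsilon$. For such $i$, (26) gives

$$
g_{i+1}-g_i\le\frac{C_0-\frac12\Delta_k(\ell_i\wedge j_0)}{n_i}.
$$

The numerator is bounded and has conditional mean at most $-1$. Also, all upward steps are at most $C_0/n_i$. So every excursion above $2\Delta_k-\epsilon$ ends, and the heights of these excursions tend to zero. Hence $\limsup_ig_i\le2\Delta_k-\epsilon$. In particular, (28) applies to all late visits, and $\ell_i/n_i\to0$.

*The limiting drift.* Let $B_i$ be the event that $\ell_i>\lambda_i$ or $S_{\ell_i}<\lambda_i^{-2}$. By (27) and Lemma 10, $\mathbb P(B_i\mid\mathcal H_i)\to0$. Off $B_i$, (25) and (29) show that the visit ends with $U_k-U_{k^*}\le-1/\log^2s_i$. This difference then moves by $O(1/s_i)$ per period, so $d_{i+1}\ge cs_i/\log^2s_i$. The next visit therefore starts from a nearly stationary state. By (27), uniform integrability and Lemma 10(b),

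$$
\big|\mathbb E[Y_i\mid\mathcal H_i]-h_k(g_i)\big|\le o(1)+C\,\mathbb I(B_{i-1}).
$$

The series $\sum_i(\mathbb I(B_i)-\mathbb P(B_i\mid\mathcal H_i))/n_i$ converges. So, uniformly in $j>i$, (28) becomes

$$
g_j-g_i=\sum_{l=i}^{j-1}\frac{h_k(g_l)+o(1)}{n_l}+o(1). \tag{30}
$$

We finish with the usual argument for one-dimensional stochastic approximation. Suppose that $h_k(g)>0$, so that $h_k$ is bounded below by a positive constant near $g$. By (30) and $\sum_l1/n_l=\infty$, a late iterate close to $g$ is carried upward by a fixed distance, and cannot cross back. So $g$ is not a limit point. The case $h_k(g)<0$ is symmetric. Thus $\operatorname{dist}(g_i,\mathcal G_k)\to0$.

Finally, let $s_i\le T<s_{i+1}$. Since $\ell_i/n_i\to0$, we have $\widehat\Delta_k(T)=g_i+o(1)$. Also, $\sigma\sqrt{2\log T/N_k(T)}$ lies between $\beta_i-o(1)$ and $\beta_{i+1}+o(1)$. This proves (24). ∎

**Lemma 5.** *Almost surely, $\liminf_tU_{k^*}(t)\ge\mu^*$.*

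*Proof of Lemma 5.* Fix $\epsilon>0$. A *trial* starts at time $s$ if $k^*$ is played, $U_{k^*}(s)\le\mu^*-2\epsilon$, and no trial is in progress. It succeeds when the index exceeds $\mu^*-2\epsilon$. It fails if, before that, some sum $\sum_{i=0}^{j-1}(X_{k^*}(s+i)-\mu^*+\epsilon)$ is negative.

While these sums are nonnegative and $k^*$ is being played, (25) and $(\sqrt{n+j}-\sqrt n)^2\le j$ give

$$
U_{k^*}(s+j)-U_{k^*}(s)\ge\frac j{n+j}\big(\mu^*-\epsilon-U_{k^*}(s)\big).
$$

This forces success by $j=\lceil s/\epsilon\rceil$. For large $s$ and $j\le\lceil s/\epsilon\rceil$, the right side also exceeds the rise of every other index. So $k^*$ is played throughout the trial.

By Assumption 3 and Lemma 10(d), each late trial succeeds with conditional probability bounded away from zero. Hence the index exceeds $\mu^*-2\epsilon$ infinitely often. A failed trial lowers the index by at most $C/n$. So a fall from $\mu^*-2\epsilon$ to $\mu^*-3\epsilon$ that begins at the $n$-th play requires at least $\epsilon n/C-1$ consecutive failures. The probability of this is summable in $n$. The Borel–Cantelli lemma completes the proof. ∎

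**Lemma 6.** *Almost surely, for each sub-optimal arm $k$, $\liminf_i\beta_i>0$ and $N_k(t)=O(\log t)$.*

*Proof of Lemma 6.* By (31) in the appendix and the Borel–Cantelli lemma, for all large $s$, every average of $j\ge C\log s$ consecutive rewards of arm $k$ starting at $s$ is at most $\mu_k+\Delta_k/4$. Recall that $n_i\ge c\log s_i$. For a large enough $C'$, a visit lasting $C'n_i$ periods would thus bring $U_k$ below $\mu_k+\Delta_k/2$. By Lemma 5, it must then end. So $n_{i+1}\le Cn_i$ for large $i$.

By Lemma 5, $m_l\ge\mu^*-\beta_l/2-o(1)$. So late visits with $\beta_l\le\Delta_k/2$ have $m_l\ge\mu_k+\Delta_k/2$. For these visits, (27) and Lemma 10(a) show that $\mathbb E[S_{\ell_l}\mid\mathcal H_l]$ is bounded away from zero, while $\mathbb E[\ell_l\mid\mathcal H_l]$ is bounded. Hence there is $\beta_0\in(0,\Delta_k/2)$ such that $\mathbb E[Y_l\mid\mathcal H_l]\ge c>0$ for all late visits with $\beta_l\le\beta_0$.

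Suppose that $\beta_j\to0$ along a subsequence. For each such $j$, let $i$ be the first index with $n_i\ge2\sigma^2\beta_0^{-2}\log s_j$. Then $i\to\infty$, and $\beta_l\le\beta_0$ for $i\le l\le j$. Also, $n_j/n_i\to\infty$, because $n_i\le Cn_{i-1}\le C\log s_j$. By (28), $g_j-g_i\to\infty$, which is impossible. So $\liminf_i\beta_i>0$. Together with $n_{i+1}\le Cn_i$, this gives $N_k(t)=O(\log t)$. ∎

### 3.2. The Effect of Autocorrelation

The next result locates $\mathcal G_k$ without requiring it to be a single point.

**Proposition 1.** *In the setting of Theorem 4, suppose that*

$$
\mathbb E[X_k(t+1)-\mu_k\mid X_k(t)]=\rho\,(X_k(t)-\mu_k)
$$

*for some $|\rho|<1$, and that $\mathbb P(X_k(1)>\mu_k+\Delta_k/2)>0$. Then $\mathcal G_k\subset(0,\Delta_k)$ if $\rho>0$, $\mathcal G_k=\{\Delta_k\}$ if $\rho=0$, and $\mathcal G_k\subset(\Delta_k,2\Delta_k)$ if $\rho<0$. So for every $\rho\ne0$, almost surely, the sample mean of arm $k$ under UCB is inconsistent and (5) fails.*

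*Proof of Proposition 1.* Let $\xi(i)=X_k(i)-\mu_k$, $m=\mu^*-g/2$ and $\tau=\tau_k(m)$. The process $\sum_{i\le j}\xi(i)+\frac\rho{1-\rho}\xi(j)$, for $j\ge1$, is a mean-zero martingale with bounded increments. Optional stopping gives

$$
h_k(g)=(\Delta_k-g)\,\mathbb E\tau-\frac\rho{1-\rho}\,\mathbb E\big[X_k(1)-X_k(\tau)\big].
$$

On $\{\tau>1\}$, we have $X_k(\tau)<m\le X_k(1)$. So the last expectation is nonnegative, and it is positive when $g\ge\Delta_k$. All three claims follow. ∎

For example, the transition density $1+3\rho(2x-1)(2y-1)$ on $[0,1]^2$ meets these conditions for every $|\rho|<1/3$.

The discrepancy can be arbitrarily large. Take $K=2$, with arm 1 iid and of mean $\mu^*\in(1/2,1)$. In each period, with probability $1/L$, redraw $X_2$ uniformly on $[0,1]$. Otherwise, redraw it uniformly on whichever of $[0,\mu^*]$ and $(\mu^*,1]$ it currently occupies. The marginal law is uniform for every $L$.

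Here $H_2\le1$ and $\mathbb E\tau_2\ge(1-\mu^*)L$, so every zero of $h_2$ is at most $2/((1-\mu^*)L)$. By Theorem 4, UCB has

$$
\liminf_{T\to\infty}\frac{N_2(T)}{\log T}\ge\frac{\sigma^2(1-\mu^*)^2L^2}2,\qquad\liminf_{T\to\infty}\frac{\widetilde R(T)}{\log T}\ge\sigma^2(1-\mu^*)L.
$$

The second bound uses $\widetilde R(T)\sim N_2(T)\widehat\Delta_2(T)$, which follows from the martingale SLLN because arm 1 is iid. By Proposition 2 below, the corresponding limits for TS do not depend on $L$.

## 4. Stochastic Rewards and Model Mis-specification

Suppose now that the reward array is random and independent of the draws $Z_k(t)$. If Assumptions 1 and 2 hold almost surely with nonrandom $\mu_k$ and $\sigma_k^2$, then Theorems 1 and 2 hold conditionally on the array, and hence unconditionally. The assumptions concern one arm at a time, so the dependence across arms can be arbitrary.

**Proposition 2.** *Suppose that the means $\mu_k$ are distinct and that each arm is of one of the following types.*

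*(a) $X_k(t)=d_k(t)+\xi_k(t)$, where $d_k$ is deterministic and periodic with average $\mu_k$, and $\xi_k$ is a centered stationary Gaussian process whose covariance at lag $j$ is $O(j^{-\alpha})$ for some $\alpha>0$.*

*(b) $X_k$ is a bounded function of a stationary Markov chain whose kernel satisfies $Q(x,\cdot)\ge c_0\pi$ for some $c_0>0$, where $\pi$ is the stationary law.*

*Then the conclusions of Theorems 1 and 2 hold. In case (b), $\sigma_k^2=\operatorname{Var}X_k(1)$. In case (a), $\sigma_k^2$ is $\operatorname{Var}\xi_k(1)$ plus the variance of $d_k$ over one period.*

*Proof of Proposition 2.* Fix $a<1/3$ and $i\le4$. In case (a), Wick's formula gives $\operatorname{Cov}(X_k(s)^i,X_k(s+j)^i)=O(j^{-\alpha})$. So $\operatorname{Var}\langle X_k^i\rangle_t=O(t^{-\eta})$ for some $\eta>0$. For $p\ge2$, the $L^p$ norm of a polynomial of degree at most four in Gaussian variables is at most $(p-1)^2$ times its $L^2$ norm (Janson 1997, Chapter 5).

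Taking $p$ large and using the Borel–Cantelli lemma, $\langle X_k^i\rangle_t-\mathbb E\langle X_k^i\rangle_t$ tends to zero almost surely at a polynomial rate. The expectation is within $O(t^{-a})$ of the average of $\mathbb EX_k(s)^i$ over one period. Gaussian tails give $X_k(t)=O(\sqrt{\log t})$ almost surely.

In case (b), the same conclusions follow from (31). So Assumptions 1 and 2 hold almost surely. ∎

Case (a) includes stationary Gaussian ARMA noise, and fractional Gaussian noise with any Hurst index in $(0,1)$.

## Appendix A. Technical Lemmas

**Lemma 7.** *Let $f(t)=O(\log^2t)$ and $a'>a$. For every nonnegative sequence $w$ and all $u<v$,*

$$
\Big|\sum_{s=u}^{v-1}w(s)\big(f(s)-\bar f(s)\big)\Big|\le C\Big(u^{a'}w(u)+v^{a'}w(v-1)+\sum_{s=u}^{v-2}s^{a'}|w(s+1)-w(s)|\Big).
$$

*Proof of Lemma 7.* The sums $\sum_{s<t}(f(s)-\bar f(s))$ vanish at block boundaries, so they are $O(t^{a'})$. Now sum by parts. ∎

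**Lemma 8.** *Let $y$ be predictable, with $|y(s)|\le C\log(s+1)$ for a nonrandom $C$. Put $W(t)=\sum_{s<t}(I_k(s)-p_k(s))y(s)$ and $V(t)=\sum_{s<t}p_k(s)y(s)^2$. Almost surely:*

*(a) $W(t)=O(1+V(t)^{0.51})$.*

*(b) For all large $v$ and all $u<v$,*

$$
|W(v)-W(u)|\le\frac{V(v)-V(u)}{\log^3v}+3\log^4v.
$$

*In particular, $N_k(t)$ and $\sum_{s\le t}p_k(s)$ are either both bounded or asymptotically equal.*

*Proof of Lemma 8.* The martingale with increments $(I_k(s)-p_k(s))y(s)/(1+V(s+1))^{0.51}$ is bounded in $L^2$, so it converges. Summation by parts gives (a). Taking $y=1$ gives the last claim.

For (b), let $\lambda=\log^{-3}v$. Since $e^x\le1+x+x^2$ for $|x|\le1$, for large $v$,

$$
\mathbb E\exp\big\{\pm\lambda(W(v)-W(u))-\lambda^2(V(v)-V(u))\big\}\le1.
$$

So (b) fails for a given pair $(u,v)$ with probability at most $2v^{-3}$. Sum over $u<v$ and apply the Borel–Cantelli lemma. ∎

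**Lemma 9.** *Let $\Psi=\min\{\overline\Phi,\kappa\}$, where $\kappa\in(0,1]$. For all large $s$, uniformly in $\kappa$, $y$ and $y'$,*

$$
|\Psi(y')-\Psi(y)|\le2(\log s)\,|y'-y|\max\{\Psi(y),\Psi(y')\}+s^{-4}.
$$

*If $|y'-y|\le1/(4\log s)$, then the left side is at most $4(\log s)|y'-y|\Psi(y)+2s^{-4}$.*

*Proof of Lemma 9.* On $(-\infty,\log s]$, the standard bound on the Gaussian hazard rate gives $|\Psi'|\le2(\log s)\Psi$. On $[\log s,\infty)$, we have $\Psi\le s^{-4}$. This proves the first claim. For the second, bound the maximum by $\Psi(y)+|\Psi(y')-\Psi(y)|$ and rearrange. ∎

We also use the Hoeffding inequality of Glynn and Ormoneit (2002), in the following form. For a stationary chain with $Q(x,\cdot)\ge c_0\pi$ and a bounded function $f$, there are constants $C,c>0$ such that, for all $j\ge1$ and $\epsilon>0$,

$$
\mathbb P\Big(\Big|\frac1j\sum_{i=1}^jf(X(i))-\pi f\Big|\ge\epsilon\Big)\le Ce^{-cj\epsilon^2}. \tag{31}
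$$

**Lemma 10.** *Under Assumption 3, the following hold for each arm, whose subscript we omit.*

*(a) $\tau(m)$ is nonincreasing in $m$. For $m>\mu$, it has finite moments of all orders, and $(\mu-X(1))^+\le H(m)\le m$.*

*(b) $\mathbb E\tau(m)$ and $\mathbb EH(m)$ are continuous for $m>\mu$.*

*(c) $\mathbb E\tau(m)\to\infty$ as $m\downarrow\mu$.*

*(d) $\mathbb P(\tau(m)=\infty)>0$ for $m<\mu$.*

*Proof of Lemma 10.* The moment claim in (a) follows from (31), and the other claims follow from the definitions.

The partial sums have no atoms, so $\tau(\cdot)$ is almost surely constant near any given $m>\mu$. Dominated convergence gives (b).

For (c), consider the successive ladder epochs of the walk with steps $m-X(i)$. Their spacings have conditional means at most $\mathbb E\tau(m)/c_0$ and bounded conditional variances. The ladder heights have conditional means at least $c_0\mathbb E(\mu-X(1))^+$. The walk has speed $m-\mu$, so the martingale SLLN gives

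$$
m-\mu\ge\frac{c_0^2\,\mathbb E(\mu-X(1))^+}{\mathbb E\tau(m)}.
$$

For (d), the walk tends to $-\infty$. So with positive probability it attains its maximum at some fixed step. Shifting by that step and using stationarity proves the claim. ∎
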